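# HOW MUCH GAUSSIAN INPUT NOISE CAN A MARGIN ABSORB?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The margin bounds of Choe, Koh and Lee cover Gaussian input noise whose norm is below the margin. We ask how far this range extends if any classifier may be applied to the noisy input. Let the inputs lie in the unit ball of $\mathbb R^n$, let the Lipschitz-normalized margin be a fixed $\gamma<1/\sqrt2$, and let $n\to\infty$. We show that noise of any fixed root-mean-square norm below $R(\gamma)=\sqrt{2\gamma^2/(1-2\gamma^2)}$ costs an exponentially small error, for any number of classes. Our main example shows that the growth of $R$ is optimal: as $\gamma\to1/\sqrt2$, noise of norm $R^{1+o(1)}$ can reduce every binary classifier to guessing. Codes with the same minimum distance, in contrast, always withstand noise of norm $R^{2-o(1)}$. For small $\gamma$, the critical norm lies between $\sqrt2\,\gamma$ and $1.86\gamma$. The margins in both examples are attained by ReLU networks with unit spectral norms, biases and unrestricted depth.

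## 1. Introduction

A trained classifier is often applied to data that have been corrupted by noise, and its margin is the usual protection. If the classifier is 1-Lipschitz, a margin $\gamma$ absorbs every perturbation of norm less than $\gamma$. An adversary may need no more than this. Random noise does not aim at the decision boundary, so one may hope that much more of it can be absorbed.

Choe, Koh and Lee [4] obtained margin-based generalization bounds under Gaussian input noise, building on the PAC-Bayesian analysis of Neyshabur et al. [14]; see also [2]. Their linear bound assumes $\|\mathbf u\|_2<\gamma$ for the noise $\mathbf u$. For neural networks, their relations (9) and (11) keep the noise norm below a constant times the margin divided by the product of the spectral norms. They remark that the randomness of the noise seems to play no role in their bounds. Fawzi et al. [5] showed that randomness gains a factor of order $\sqrt n$ when the decision boundary is nearly flat. We ask what it gains when only the margin is known.

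Coding theory has studied this question when *all* pairs of data points are $2\gamma$ apart. A code with a given minimum distance corrects random errors up to the Johnson radius; see Pernice et al. [16] for symmetric channels, and Kougang-Yombi and Hązła [12] for refinements and for binary codes in Gaussian noise. A margin is a weaker assumption, because points with the same label may be arbitrarily close.

On the negative side, put $\rho=1-2\gamma^2$. Random spherical codes [18], combined with soft covering [8, 19], give two classes that become indistinguishable at noise norm $\sqrt{1-\rho^2}/\rho$. This is about $2\gamma$ for small $\gamma$ and about $1/\rho$ for small $\rho$. It is the best earlier example that we know. Related lower bounds for estimating functionals of a Gaussian mean, with unspecified constants, are given by Koltchinskii and Zhilova [11].

In this paper we improve that example at both ends and prove a nearly matching guarantee. Let $r^*(\gamma)$ be the critical noise norm defined in Section 1.1, and put

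$$R(\gamma)=\sqrt{\frac{2\gamma^2}{1-2\gamma^2}},\qquad \lambda=\ln\frac3\rho .$$

We prove, with an absolute constant $C$, that

$$R(\gamma)\le r^*(\gamma)\le R(\gamma)\,e^{C\sqrt{\lambda\ln\lambda}}\qquad(0<\gamma<1/\sqrt2),\tag{1}$$

$$\sqrt2\,\gamma\le r^*(\gamma)\le1.86\,\gamma\qquad(\gamma\text{ sufficiently small}).\tag{2}$$

By (1), $r^*=\rho^{-1/2+o(1)}$ as $\rho\to0$. The true exponent is thus half of the one suggested by random codes, and Section 3.2 shows that no code can exhibit it. By (2), the labels can be lost while the noise is still shorter than the distance $2\gamma$ between the classes.

### 1.1. Preliminaries

The input domain is the unit ball of $\mathbb R^n$, and $\|\cdot\|$ is the Euclidean norm. We write $\phi$ for the ReLU function, $TV$ for total variation distance, and $KL(\beta\|p)$ for the Kullback–Leibler divergence between Bernoulli distributions.

**Margin loss function.** A classifier $f:\mathbb R^n\to\mathbb R^k$ is *normalized* if every difference $f[y]-f[y']$ is 1-Lipschitz. For a distribution $\mathcal D$ of labelled inputs, let

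$$L_\gamma(f)=\Pr_{(\mathbf x,y)\sim\mathcal D}\Big[f(\mathbf x)[y]-\max_{y'\ne y}f(\mathbf x)[y']<\gamma\Big].$$

For labels $\pm1$ we use a 1-Lipschitz scalar function $f$ and the margin $yf(\mathbf x)$. In either case, two points with different labels and margin at least $\gamma$ are at least $2\gamma$ apart. A ReLU network with weight matrices $W_i$ becomes normalized after division by $\sqrt2\prod_i\|W_i\|_2$, or by $\prod_i\|W_i\|_2$ in the scalar case.

**The input noise.** We observe $\mathbf x+\mathbf u$, where $\mathbf u\sim\mathcal N(0,\sigma^2I_n)$ is independent of $(\mathbf x,y)$. We call $r=\sigma\sqrt n$ the *noise norm*, since $\|\mathbf u\|/r\to1$ in probability. A possibly randomized decision rule $T$ has risk

$$L^r(T)=\Pr[T(\mathbf x+\mathbf u)\ne y].$$

The Bayes risk $\inf_TL^r(T)$ is nondecreasing in $r$. For two equally likely classes it equals $(1-TV)/2$, where $TV$ is the distance between the two noisy class distributions.

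**Critical noise norm.** We define $r^*(\gamma)$ as the supremum of those $r$ for which the Bayes risk tends to $0$ as $n\to\infty$, uniformly over all $\mathcal D$ that admit a normalized $f$ with $L_\gamma(f)=0$.

We use the following standard result. Let $(P_a)_{a\in\mathcal A}$ be a finite family of distributions with average $\bar P$. Its *information* is $I=|\mathcal A|^{-1}\sum_aKL(P_a\|\bar P)$. For a word $\mathbf a\in\mathcal A^\ell$, write $P_{\mathbf a}=P_{a_1}\otimes\cdots\otimes P_{a_\ell}$.

**Theorem 1.1** (Soft covering [8, 19]). *Let $\kappa>I$, and let $\mathbf a^1,\dots,\mathbf a^M$ be independent uniform words, where $M=\lceil e^{\kappa\ell}\rceil$. Then*

$$\mathbb E\,TV\Big(\frac1M\sum_iP_{\mathbf a^i},\ \bar P^{\otimes\ell}\Big)\to0\qquad(\ell\to\infty).$$

### 1.2. Outline of the paper

Section 2 constructs the two binary examples, which give the right-hand inequalities in (1) and (2). Section 3 proves the left-hand inequalities for any number of classes and derives a generalization bound. It ends with a comparison to adversarial perturbations and to codes.

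## 2. Binary classification

In this section we construct two classes that are far apart but have almost the same distribution after noise is added. We first show that any gap between two finite classes can be realized as the margin of a network with unit spectral norms. The interpolating motion in the proof is the kind used in the Kneser–Poulsen problem [3].

**Lemma 2.1.** *Let $\mathbf x_1,\dots,\mathbf x_M\in\mathbb R^n$ be distinct points with labels $y_i=\pm1$. Suppose that $\|\mathbf x_i-\mathbf x_j\|>2\gamma$ whenever $y_i\ne y_j$. Then there is a ReLU network $f$ with biases, of width at most $n+2$, whose weight matrices have spectral norm $1$ and which satisfies $y_if(\mathbf x_i)>\gamma$ for all $i$.*

*Proof.* Choose $\gamma'>\gamma$ for which the hypothesis still holds. Suppose first that all $\mathbf x_i$ have the same norm, and set

$$\mathbf p_i(\theta)=(\mathbf x_i\cos\theta,\ \gamma'y_i\sin\theta).$$

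For $i\ne j$ and $0<\theta<\pi/2$,

$$\langle\mathbf p_i-\mathbf p_j,\dot{\mathbf p}_j\rangle=\tfrac12\sin\theta\cos\theta\,\big(\|\mathbf x_i-\mathbf x_j\|^2-\gamma'^2(y_i-y_j)^2\big)>0 .$$

By compactness, $[\epsilon,\pi/2-\epsilon]$ can be divided into intervals $[\theta,\theta']$ so short that

$$\langle\mathbf p_i(\vartheta)-\mathbf p_j(\theta'),\ \mathbf p_j(\theta')-\mathbf p_j(\theta)\rangle>0\qquad(i\ne j,\ \vartheta\in\{\theta,\theta'\}).$$

Consider the Euclidean projection onto the half-space

$$\{\mathbf p:\langle\mathbf p-\mathbf p_j(\theta'),\ \mathbf p_j(\theta')-\mathbf p_j(\theta)\rangle\ge0\}.$$

It sends $\mathbf p_j(\theta)$ to $\mathbf p_j(\theta')$. It fixes every other point, whether or not that point has already been advanced to $\theta'$. Advancing the points one at a time, we obtain a composition $\Phi$ of such projections with $\Phi(\mathbf p_i(\epsilon))=\mathbf p_i(\pi/2-\epsilon)$ for all $i$.

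Let $f(\mathbf x)$ be the last coordinate of $\Phi(\mathbf x,0)$. Since $\Phi$ is 1-Lipschitz,

$$y_if(\mathbf x_i)\ge\gamma'\cos\epsilon-\|\mathbf p_i(\epsilon)-\mathbf p_i(0)\|,$$

and the right side tends to $\gamma'$ as $\epsilon\to0$.

On a bounded set, the projection onto $\{\langle\mathbf v,\mathbf p\rangle\ge c\}$, with $\|\mathbf v\|=1$, equals $O^T(\phi(O\mathbf p+\mathbf b)-\mathbf b)$. Here $O$ is an orthogonal matrix with first row $\mathbf v$, the first entry of $\mathbf b$ is $-c$, and its other entries are large. Merging consecutive affine maps gives the required network.

For general points, apply this construction to $(\mathbf x_i,\sqrt{H^2-\|\mathbf x_i\|^2})$. These points have equal norms, and their mutual distances are no smaller. Feed the network the input $(\mathbf x,H)$. The network is 1-Lipschitz, so its margins change by $O(1/H)$. Take $H$ large and then $\epsilon$ small. □

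The next lemma is the usual combination of random coding and expurgation.

**Lemma 2.2.** *Let $(P_a)_{a\in\mathcal A}$ have information $I$, and let $Q=|\mathcal A|$. Suppose that $1/Q<\beta<1$ and $KL(\beta\|1/Q)>I$. Then for all large $\ell$ there are two lists $\mathcal C_+,\mathcal C_-$ of words in $\mathcal A^\ell$ with the following properties.*

1. *Words from different lists agree in fewer than $\beta\ell$ positions.*
2. *The total variation distance between the averages of $P_{\mathbf a}$ over the two lists tends to $0$ as $\ell\to\infty$.*

*Proof.* Choose $\kappa$ strictly between $I$ and $KL(\beta\|1/Q)$, and draw two independent lists as in Theorem 1.1. Delete each word of the second list that agrees with a word of the first in at least $\beta\ell$ positions. By the Chernoff bound, the expected deleted fraction is at most $Me^{-\ell KL(\beta\|1/Q)}\to0$. Deletion changes the average of $P_{\mathbf a}$ by at most the deleted fraction in total variation. Theorem 1.1 now gives a suitable realization. □

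### 2.1. Lower bounds with input noises

To hide a unit vector in noise of norm $r$, a class needs entropy of order $n/r^2$. Choosing that many points independently creates inner products of order $1/r$ between the classes. We want inner products near $1/r^2$, so most of the entropy must come from choices that cannot bring the classes together.

We use sparse vectors with free signs, whose supports are chosen recursively from graphs of polynomials. Such graphs have small intersections, as in the designs of Nisan and Wigderson [15]. They also hide their leading coefficients from a few evaluations, as in Shamir's secret sharing [17]. The reduction of the second moment to intersection sizes is standard in combinatorial testing [1].

**Lemma 2.3.** *Let $J\ge2$, let $q>5J$ be prime, and put $Q=q^J$ and $\theta=(2q)^{-1/2}$. There are $Q$ distributions $\nu_a$ on $\mathbb R^{Q^2}$ with the following properties.*

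1. *Every vector in the support of $\nu_a$ has exactly $Q$ nonzero entries, each equal to $\pm\sqrt\theta$.*
2. *For $a\ne b$, vectors in the supports of $\nu_a$ and $\nu_b$ have at most $(3J+1)^J$ nonzero positions in common.*
3. *The family $P_a=\nu_a*\mathcal N(0,I_{Q^2})$ has information at most $J^2/Q$.*

*Proof.* Let $\mathcal A=\mathbb F_q^J$ and $D=2J+2$. A *random polynomial of type $a$* is

$$p(X)=p_0(X)+X^D(a_1+a_2X+\cdots+a_JX^{J-1}),$$

where $p_0$ is uniform among the polynomials over $\mathbb F_q$ of degree less than $D$. Define random sets $S_j\subset(\mathbb F_q^2)^j$ of type $a$ recursively. The set $S_0$ is a single point, and

$$S_{j+1}=\bigcup_{v\in\mathbb F_q}\{(v,p(v))\}\times S_j^{(v)},$$

where $p$ and the $q$ copies $S_j^{(v)}$ are independent and of type $a$. Let $\nu_a$ be the law of the vector with independent uniform entries $\pm\sqrt\theta$ on $S_J$ and zeros elsewhere.

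Since $|S_j|=q^j$, property 1 holds. Polynomials of different types agree at no more than $D+J-1=3J+1$ points. Induction on $j$ therefore gives property 2.

For property 3, let $S_j,S_j'$ be independent sets of types $a,b$, where $a=b$ is allowed. Put

$$g_j(a,b)=\mathbb E(\cosh\theta)^{|S_j\cap S_j'|}-1 .$$

Let $Z$ be the number of points at which independent polynomials of types $a$ and $b$ agree. The recursive definition gives

$$1+g_{j+1}=\mathbb E(1+g_j)^Z=\sum_{i\ge0}\mathbb E\binom Zi\,g_j^{\,i}.$$

The difference of the two polynomials takes independent uniform values at any $D$ distinct points. Hence $\mathbb E\binom Zi=\binom qiq^{-i}$ for $i\le D$, and $\mathbb E\binom Zi\le\binom qiq^{-D}$ for $i>D$. Set

$$F(g)=\sum_{i=1}^D\binom qi\Big(\frac gq\Big)^i .$$

This function does not depend on the types. If $g_j\le1/q$, then $\sum_{i>D}\binom qig_j^{\,i}\le\sum_{i>D}1/i!\le1$, so

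$$F(g_j)\le g_{j+1}\le F(g_j)+q^{-D}.\tag{3}$$

On $[0,1/q]$ we have $F(g)\le e^g-1\le g+q^{-2}$ and $0\le F'(g)\le e^{1/q}$. Also $g_0=\cosh\theta-1\le1/(2q)$. By induction,

$$0\le g_j\le\frac1{2q}+\frac{2j}{q^2}\le\frac1q\qquad(j\le J),$$

so (3) applies at every step.

Let $\Delta_j=\max_{a,b}g_j(a,b)-\min_{a,b}g_j(a,b)$. Then $\Delta_0=0$, and (3) gives $\Delta_{j+1}\le e^{1/q}\Delta_j+q^{-D}$. Therefore $\Delta_J\le2Jq^{-D}$.

Let $\Lambda_a$ be the density of $P_a$ with respect to the standard Gaussian measure. In $L^2$ of that measure,

$$\langle\Lambda_a,\Lambda_b\rangle=\mathbb E_{\mathbf x\sim\nu_a,\,\mathbf x'\sim\nu_b}\,e^{\langle\mathbf x,\mathbf x'\rangle}=1+g_J(a,b).$$

Thus $\|\Lambda_a-\Lambda_b\|_2^2\le2\Delta_J$, and

$$TV(P_a,P_b)\le\tfrac12\sqrt{2\Delta_J}\le\sqrt J\,q^{-J-1}.$$

Finally, $h=dP_a/d\bar P$ takes values in $[0,Q]$. On this interval $h\ln h\le2(h-1)_+\ln Q$, by convexity on $[1,Q]$. Consequently

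$$KL(P_a\|\bar P)\le2\,TV(P_a,\bar P)\ln Q\le\frac{2J^{3/2}\ln q}{q}\cdot\frac1Q\le\frac{J^2}Q .\qquad\square$$

We can now prove the main result.

**Theorem 2.4.** *There is an absolute constant $C$ with the following property. Fix $0<\gamma<1/\sqrt2$, and let $\rho=1-2\gamma^2$ and $\lambda=\ln(3/\rho)$. For all large $n$ there are a binary distribution $\mathcal D_n$ on the unit ball of $\mathbb R^n$ and a ReLU network $f_n$, with biases and unit spectral norms, such that $L_\gamma(f_n)=0$ and*

$$\inf_TL^r(T)\to\frac12\qquad\text{for every }r\ge R(\gamma)\,e^{C\sqrt{\lambda\ln\lambda}}.$$

*Proof.* Suppose first that $\gamma\ge1/2$. Let $J=\lceil\sqrt{\lambda/\ln\lambda}\,\rceil\ge2$. By Bertrand's postulate there is a prime $q$ with

$$5J\rho^{-1/J}<q\le10J\rho^{-1/J}.$$

Take the family of Lemma 2.3 and put $\beta=8J^2/Q<1$. Then

$$KL(\beta\|1/Q)\ge\beta\ln(\beta Q)-\beta\ge\beta>J^2/Q,$$

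so Lemma 2.2 applies with $\ell=\lfloor n/Q^2\rfloor$.

To generate an example, choose a uniform label $y$ and then a uniform word $\mathbf a\in\mathcal C_y$. Concatenate independent samples from $\nu_{a_1},\dots,\nu_{a_\ell}$, pad with zeros to dimension $n$, and divide by $\sqrt{\theta Q\ell}$. The result is a unit vector.

Take two such vectors with different labels. Blocks with equal symbols contribute less than $\beta$ to their inner product. The remaining blocks are controlled by property 2 of Lemma 2.3. Since $8+3.5^J\le5^J$,

$$\langle\mathbf x,\mathbf x'\rangle\le\frac{8J^2+(3J+1)^J}{q^J}\le\Big(\frac{5J}q\Big)^J<\rho .$$

Hence $\|\mathbf x-\mathbf x'\|^2>2(1-\rho)=4\gamma^2$, and Lemma 2.1 supplies $f_n$.

By Lemma 2.2, the two noisy class distributions are at distance $o(1)$ when $\sigma^2=1/(\theta Q\ell)$. For this noise level, $n\sigma^2\to Q/\theta=\sqrt2\,q^{J+1/2}$. So the Bayes risk tends to $1/2$ whenever $r^2\ge2q^{J+1/2}$. By the choice of $q$ and $J$,

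$$2q^{J+1/2}\le2(10J)^{J+1/2}\rho^{-1-1/(2J)}\le\rho^{-1}e^{O(\sqrt{\lambda\ln\lambda})}.$$

Since $R(\gamma)^2\ge1/(2\rho)$, this proves the theorem for $\gamma\ge1/2$.

For $\gamma<1/2$, scale the points of the example with margin $1/2$ by $2\gamma$, and apply Lemma 2.1 again. The required noise norm is then $O(\gamma)=O(R(\gamma))$. The constant is absorbed into $C$, because $\lambda\ge\ln3>1$. □

For small margins a different source of free entropy gives an explicit constant. We prescribe only the parities of integer coordinates. This is Construction A, and the resulting channel is the mod-2 Gaussian channel of [6].

**Theorem 2.5.** *There is $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$, the conclusion of Theorem 2.4 holds for every $r\ge1.86\gamma$.*

*Proof.* Put $\tau=0.36$ and define $s$ by $e^{-\pi^2s^2/2}=\tau$, so that $s^2<0.2071$. For $a\in\{0,1\}$, let $\nu_a$ be uniform on the integers of parity $a$ in $[-K,K)$, and let $P_a=\nu_a*\mathcal N(0,s^2)$. Write $\varphi$ for the density of $\mathcal N(0,s^2)$. Poisson summation gives

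$$G(z):=\sum_{i\in\mathbb Z}\varphi(z-i)=1+2\sum_{j\ge1}\tau^{4j^2}\cos2\pi jz,$$

$$H(z):=\sum_{i\in\mathbb Z}(-1)^i\varphi(z-i)=2\sum_{j\ge1\text{ odd}}\tau^{j^2}\cos\pi jz .$$

Let

$$\psi(v)=KL\Big(\frac{1+v}2\,\Big\|\,\frac12\Big)=\sum_{j\ge1}\frac{v^{2j}}{2j(2j-1)}.$$

The information of $(P_0,P_1)$ is $\frac1{2K}\int G_K\,\psi(H_K/G_K)$, where $G_K$ and $H_K$ are the sums restricted to $i\in[-K,K)$. The truncation errors tend to zero uniformly on $|z|\le K-\sqrt K$. The remaining $z$ have vanishing probability under $\bar P$. Since $\psi$ is continuous on $[-1,1]$, the information converges as $K\to\infty$ to

$$I_\infty=\sum_{j\ge1}\frac1{2j(2j-1)}\int_0^1\frac{H^{2j}}{G^{2j-1}}\,dz .$$

Write $c=\cos\pi z$. Using $\cos2\pi z=2c^2-1$, and $|\cos\pi jz|\le j|c|$ for odd $j$, we obtain

$$G\ge0.9664+0.0671c^2,\qquad H^2\le0.5195c^2 .$$

The function $v\mapsto v/(0.9664+0.0671v)$ is concave and $\int_0^1c^2=1/2$. By Jensen's inequality, the term $j=1$ is at most $0.1299$.

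For $j\ge2$ we use $H^{2j}/G^{2j-1}\le0.9664\,(0.557c^2)^j$. The integrals of $c^4,c^6,c^8$ are $3/8$, $5/16$, $35/128$. The terms $j=2$ and $j=3$ are therefore at most $0.0094$ and $0.0018$. The remaining terms sum to at most

$$0.9664\cdot\frac{35}{128}\cdot\frac1{56}\cdot\frac{0.557^4}{1-0.557}<0.0011 .$$

Thus $I_\infty\le0.1422$, while the first three terms of the series give $\psi(0.521)>0.1424$.

Fix $K$ so large that the information is below $\psi(0.521)$. Apply Lemma 2.2 with $\ell=n$ and $\beta=0.7605$, and generate integer vectors from the two lists as in the previous proof. Vectors with different labels differ in more than $0.2395n$ coordinates, and every vector has norm at most $K\sqrt n$.

Multiply the vectors by $2\gamma/\sqrt{0.2395n}$. The classes are now more than $2\gamma$ apart, and they lie in the unit ball if $\gamma\le\gamma_0:=1/(5K)$. The noise norm becomes $2\gamma s/\sqrt{0.2395}<1.86\gamma$. Lemma 2.1 supplies the network. □

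## 3. Multi-class classification

In this section $f$ is any normalized classifier with any finite number of classes. We show that its decisions can be recovered from the noisy input whenever $r<R(\gamma)$.

In general the decision rule must differ from $f$. For example, $f(\mathbf x)=\gamma-\|\mathbf x\|$ has margin $\gamma$ at the origin, and every perturbation of norm greater than $\gamma$ changes its sign there.

### 3.1. Generalization bounds with input noises

Let $0<\gamma\le1/\sqrt2$ and $0<r<R(\gamma)$, with the convention $R(1/\sqrt2)=\infty$. Put

$$w=2\gamma^2\Big(1+\frac1{r^2}\Big),\qquad\varepsilon_n(\gamma,r)=\exp\Big(-\frac n4\,(w-1-\ln w)\Big).$$

The condition $r<R(\gamma)$ is equivalent to $w>1$.

Since a class may contain arbitrarily many nearby points, we cannot count competitors as one does for codes. We instead follow the overlap of two classes along the heat flow. Differentiating in the noise level is in the spirit of the identity of Guo, Shamai and Verdú [7].

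**Lemma 3.1.** *Let $\mu_+,\mu_-$ be probability measures on the unit ball whose supports are at least $2\gamma$ apart. Let $p_\pm$ be the density of $\mu_\pm*\mathcal N(0,tI_n)$, and let $\Psi(t)=\int\sqrt{p_+p_-}$. Then*

$$\Psi(r^2/n)\le\varepsilon_n(\gamma,r).$$

*Proof.* Under $\mu_\pm$, let $\mathbf b_\pm(\mathbf z)$ be the conditional mean of $\mathbf x$ given $\mathbf x+\mathbf u=\mathbf z$. Let $v_\pm(\mathbf z)$ be the trace of the conditional covariance. Direct differentiation gives

$$t\nabla\ln p_\pm=\mathbf b_\pm-\mathbf z,\qquad t\operatorname{div}\mathbf b_\pm=v_\pm .$$

The supports are bounded, so all integrands below have Gaussian decay. This justifies the differentiations and integrations by parts.

Let $\mathbb E$ denote expectation under the density $\sqrt{p_+p_-}/\Psi$. Put

$$\mathbf b=\tfrac12(\mathbf b_++\mathbf b_-),\qquad v=\tfrac12\,\mathbb E(v_++v_-).$$

The logarithmic gradient of this density is $(\mathbf b-\mathbf z)/t$. Integration by parts gives

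$$\mathbb E\langle\mathbf z-\mathbf b,\mathbf b\rangle=v,\qquad\mathbb E\|\mathbf z-\mathbf b\|^2=nt-v .$$

Since $\|\mathbf b_\pm\|^2+v_\pm\le1$, we also have $\mathbb E\|\mathbf b\|^2\le1-v$. The Cauchy–Schwarz inequality yields $v^2\le(nt-v)(1-v)$, that is,

$$v\le\frac{nt}{1+nt}.\tag{4}$$

Independent samples from the two conditional distributions are at least $2\gamma$ apart. Taking the mean of their squared distance gives, for every $\mathbf z$,

$$4\gamma^2\le v_++v_-+\|\mathbf b_+-\mathbf b_-\|^2 .\tag{5}$$

The heat equation $\partial_tp_\pm=\frac12\Delta p_\pm$ implies

$$\big(\partial_t-\tfrac12\Delta\big)\sqrt{p_+p_-}=\tfrac18\sqrt{p_+p_-}\,\|\nabla\ln p_+-\nabla\ln p_-\|^2 .$$

Integrate this over $\mathbb R^n$ and apply (4) and (5). With $w(t)=2\gamma^2(1+1/(nt))$, we get

$$(\ln\Psi)'=\frac{\mathbb E\|\mathbf b_+-\mathbf b_-\|^2}{8t^2}\ge\frac1{8t^2}\Big(4\gamma^2-\frac{2nt}{1+nt}\Big)=-\frac n4\,\frac d{dt}\big(w(t)-1-\ln w(t)\big).$$

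Now integrate from $t=r^2/n$ to $t=R(\gamma)^2/n$. At the upper end $w(t)=1$ and $\Psi\le1$, which proves the lemma. When $\gamma=1/\sqrt2$, let the upper end tend to infinity. □

**Theorem 3.2.** *Let $f$ be a normalized classifier, let $0<\gamma\le1/\sqrt2$, and let $0<r<R(\gamma)$. There is a randomized rule $T_f$, depending only on $f$, $\gamma$ and $r$, such that for every distribution $\mathcal D$ of labelled inputs in the unit ball,*

$$L^r(T_f)\le L_\gamma(f)+\varepsilon_n(\gamma,r).$$

*Proof.* Write $\varepsilon=\varepsilon_n(\gamma,r)$. Let $\Omega$ be the set of labelled points in the ball at which $f$ has margin at least $\gamma$.

First take a finitely supported distribution on $\Omega$. Let $\pi_y(\mathbf z)$ be the conditional probability of the label $y$ given the noisy input $\mathbf z$. For a uniformly random set $S$ of labels, write $\pi_S=\sum_{y\in S}\pi_y$. Then

$$1-\max_y\pi_y\le1-\sum_y\pi_y^2=4\,\mathbb E_S\big[\pi_S(1-\pi_S)\big]\le2\,\mathbb E_S\sqrt{\pi_S(1-\pi_S)} .$$

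For fixed $S$, apply Lemma 3.1 to the laws of $\mathbf x$ given $y\in S$ and given $y\notin S$. This gives

$$\mathbb E_{\mathbf z}\sqrt{\pi_S(1-\pi_S)}\le\sqrt{\Pr[y\in S]\Pr[y\notin S]}\;\varepsilon\le\varepsilon/2 .$$

The bound is trivial if one of the two events has probability zero. Hence the Bayes risk is at most $\varepsilon$.

The randomized rules form a convex, weak-* compact subset of $L^\infty(\mathbb R^n)^k$. The error probability at a fixed labelled point is a continuous affine function on this set. By the minimax theorem, each finite subset of $\Omega$ admits a rule with error at most $\varepsilon$ at all of its points. By compactness, one rule $T_f$ has this property on all of $\Omega$. The complement of $\Omega$ has probability $L_\gamma(f)$. □

Theorems 2.4, 2.5 and 3.2 together prove (1) and (2). Any margin bound for clean data can now be substituted for $L_\gamma(f)$. We give one instance.

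**Corollary 3.3.** *Let $\mathcal F$ be a class of normalized binary classifiers with expected Rademacher complexity $\mathfrak R_m(\mathcal F)$. Let $\gamma,r$ be as in Theorem 3.2, and let $\gamma'>\gamma$. With probability at least $1-\delta$ over $m$ independent clean examples, every $f\in\mathcal F$ satisfies*

$$L^r(T_f)\le\hat L_{\gamma'}(f)+\frac{2\,\mathfrak R_m(\mathcal F)}{\gamma'-\gamma}+\sqrt{\frac{\ln(1/\delta)}{2m}}+\varepsilon_n(\gamma,r),$$

*where $\hat L_{\gamma'}$ is the empirical margin loss.*

*Proof.* Consider the ramp loss that equals $1$ below $\gamma$ and $0$ above $\gamma'$. The Rademacher bound and the contraction lemma [13, Theorem 3.3 and Lemma 5.7], applied to this loss, bound $L_\gamma(f)$ by the first three terms. Now apply Theorem 3.2. □

The term caused by the noise decreases exponentially in the input dimension when $\gamma$ and $r$ are fixed.

### 3.2. Comparison to adversarial examples and to codes

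**Adversarial perturbations.** An adversary with budget $\gamma$ can move two points at distance $2\gamma$ to their midpoint, and then no decision rule can separate them. The ratio $r^*(\gamma)/\gamma$ therefore measures what randomness gains in the worst case. It is always at least $\sqrt2$. It is at most $1.86$ for small margins, and it grows as $\rho^{-1/2+o(1)}$ when $\gamma\to1/\sqrt2$. Thus, for each fixed $\gamma<1/\sqrt2$, the gain is bounded independently of the dimension. This supports the remark in [4] up to a factor depending only on $\gamma$.

**The endpoint.** At $\gamma=1/\sqrt2$ the critical noise norm has order $n^{1/4}$. In one direction, Theorem 3.2 gives vanishing error when $r=o(n^{1/4})$.

In the other direction, let $n$ be even and write $\mathbf x=(\mathbf x^+,\mathbf x^-)$ with halves of equal length. Let class $\pm$ have independent uniform entries $\pm\sqrt{2/n}$ in $\mathbf x^\pm$ and zeros elsewhere. The 1-Lipschitz function $(\|\mathbf x^+\|-\|\mathbf x^-\|)/\sqrt2$ has margin $1/\sqrt2$. Each noisy class has $\chi^2$-divergence from pure noise equal to

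$$\cosh(2/r^2)^{n/2}-1\le e^{n/r^4}-1 .$$

So the Bayes risk tends to $1/2$ when $r/n^{1/4}\to\infty$.

**Codes.** Suppose that all support points are pairwise at least $2\gamma$ apart, and that $0<\rho\le1/2$. Lifting the ball to a hemisphere in $\mathbb R^{n+1}$ does not decrease distances. The Kabatiansky–Levenshtein bound [10] then limits the number of points, for large $n$, to

$$M\le\exp\big(O(n\rho^2\ln(1/\rho))\big).$$

Nearest-neighbour decoding errs with probability at most $Me^{-n\gamma^2/(2r^2)}$. This tends to zero whenever

$$r\le\frac{c}{\rho\sqrt{\ln(1/\rho)}},$$

where $c>0$ is an absolute constant.

The threshold $R(\gamma)$ is an analogue of the Johnson radius [9], and for codes it is thus too small by almost a square when $\rho$ is small. Theorem 2.4 shows that its exponent is exact once distances are constrained only between the classes.

## 4. Conclusion

We determined how far the noise range in [4] can be extended on the strength of the margin alone. With a suitable change of decision rule it extends from $\gamma$ to $\sqrt{2\gamma^2/(1-2\gamma^2)}$. This value is optimal within a factor $1.32$ for small margins, and within a subpolynomial factor as $\gamma\to1/\sqrt2$.

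We have not found the exact constant in (2), and we do not know whether the factor $e^{C\sqrt{\lambda\ln\lambda}}$ in (1) can be replaced by a constant. The rule in Theorem 3.2 comes from an existence argument, and the networks in Section 2 use biases and have no bound on their depth. Finding an efficiently computable rule that reaches $R(\gamma)$ is a natural next problem.

## References

[1] L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi, *On combinatorial testing problems*, Ann. Statist. **38** (2010), 3063–3092.

[2] P. L. Bartlett, D. J. Foster, and M. J. Telgarsky, *Spectrally-normalized margin bounds for neural networks*, Advances in Neural Information Processing Systems 30, 2017.

[3] K. Bezdek and R. Connelly, *Pushing disks apart: the Kneser–Poulsen conjecture in the plane*, J. Reine Angew. Math. **553** (2002), 221–236.

[4] H. J. Choe, H. Koh, and J. Lee, *Margin-based generalization for classifications with input noise*, J. Korean Math. Soc. **59** (2022), no. 2, 217–233.

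[5] A. Fawzi, S.-M. Moosavi-Dezfooli, and P. Frossard, *Robustness of classifiers: from adversarial to random noise*, Advances in Neural Information Processing Systems 29, 2016.

[6] G. D. Forney, M. D. Trott, and S.-Y. Chung, *Sphere-bound-achieving coset codes and multilevel coset codes*, IEEE Trans. Inform. Theory **46** (2000), 820–850.

[7] D. Guo, S. Shamai, and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inform. Theory **51** (2005), 1261–1282.

[8] T. S. Han and S. Verdú, *Approximation theory of output statistics*, IEEE Trans. Inform. Theory **39** (1993), 752–772.

[9] S. M. Johnson, *A new upper bound for error-correcting codes*, IRE Trans. Inform. Theory **8** (1962), 203–207.

[10] G. A. Kabatiansky and V. I. Levenshtein, *Bounds for packings on a sphere and in space*, Problems Inform. Transmission **14** (1978), 1–17.

[11] V. Koltchinskii and M. Zhilova, *Efficient estimation of smooth functionals in Gaussian shift models*, arXiv:1810.02767.

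[12] D. Kougang-Yombi and J. Hązła, *Weight distribution bounds to relate minimum distance, list decoding, and symmetric channel performance*, arXiv:2604.02994, 2026.

[13] M. Mohri, A. Rostamizadeh, and A. Talwalkar, *Foundations of Machine Learning*, 2nd ed., MIT Press, 2018.

[14] B. Neyshabur, S. Bhojanapalli, and N. Srebro, *A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks*, International Conference on Learning Representations, 2018.

[15] N. Nisan and A. Wigderson, *Hardness vs randomness*, J. Comput. System Sci. **49** (1994), 149–167.

[16] F. Pernice, O. Sprumont, and M. Wootters, *List-decoding capacity implies capacity on the $q$-ary symmetric channel*, ACM Symposium on Theory of Computing, 2025.

[17] A. Shamir, *How to share a secret*, Comm. ACM **22** (1979), 612–613.

[18] C. E. Shannon, *Probability of error for optimal codes in a Gaussian channel*, Bell System Tech. J. **38** (1959), 611–656.

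[19] A. D. Wyner, *The common information of two dependent random variables*, IEEE Trans. Inform. Theory **21** (1975), 163–179.
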